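# Fading-Memory Preconditioners Preserve the Gibbs Law at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin algorithms are often preconditioned by matrices learned from the trajectory, and run without the drift correction that would keep the Gibbs measure invariant. We show that this leaves their low-temperature exponents unchanged for every uniformly positive definite, bounded preconditioner with fading memory. The class contains regularized RMSprop and Shampoo scalings and a damped asynchronous L-BFGS method. The adaptation is never slowed down or stopped, the updates may be stale, and the step-size does not depend on the inverse temperature $\beta$. For Morse potentials, we prove that long-run occupation frequencies have the Gibbs exponents. The optimization error is $\mathcal O(1/\beta)$ after $e^{\beta(D+\varepsilon)}$ iterations, where $D$ is Hajek's critical depth, and no preconditioner in the class improves this exponent. Simulated annealing converges above the same threshold. The main tool is a Brouwer fixed-point argument that takes the place of time reversal.

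## 1 Introduction

Langevin algorithms approach the non-convex problem

$$U^\star=\min_{\theta\in\mathbb R^d}U(\theta)$$

by sampling approximately from the Gibbs density, proportional to $e^{-\beta U}$, with $\beta$ large. In practice, the updates are multiplied by a matrix computed from past iterates. Li et al. (2016) use RMSprop for this purpose. Şimşekli et al. (2018) use L-BFGS matrices maintained by asynchronous workers, in an algorithm called as-L-BFGS. Both discard the divergence term that a variable preconditioner requires.

Şimşekli et al. argue that this is harmless for optimization, because the discarded term has order $1/\beta$. However, their analysis models the matrix as a regular function of one position. It also assumes bounds for a Poisson equation whose dependence on $\beta$ is not specified. A learned matrix depends on the whole route by which a point was reached, and this effect does not vanish with the temperature. The process is neither Markov in the iterate nor reversible, so it is not clear that it favors the minimizers of $U$ at all.

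In this study, we show that it does, for all preconditioners with *fading memory*. This condition only asks that histories which have been close for a long time give close matrices. For every such preconditioner, with or without momentum and under any bounded delay schedule that is independent of the injected noise, we prove the following.

- An open set $O$ is visited with long-run frequency $\exp(-\beta(\inf_OU-U^\star\pm\varepsilon))$.
- The expected error of the last iterate is $\mathcal O(1/\beta)$ after $e^{\beta(D+\varepsilon)}$ iterations, and the exponent $D$ cannot be lowered.
- Logarithmic cooling converges to the global minimum, with a constant step-size, whenever the cooling constant exceeds $D$.

The classical theory obtains the cheapest way to climb to a point by reversing the descent from that point. With memory this fails, since the reversed path generates different matrices. We run an uphill dynamics forward instead, and show that its endpoint map is *surjective* for topological reasons. Hence some critical point always leads to the target at the Gibbs cost. We cannot tell which one, and it may change with time. An induction over the wells of $U$ shows that this does not matter.

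## 2 Technical Background

**Preliminaries:** The *critical depth* of $U$ is

$$D=\sup\{u-\min\nolimits_KU:\ u\in\mathbb R,\ K\text{ a component of }\{U<u\}\text{ containing no global minimizer}\},$$

with $D=0$ if there is no such component. It is the threshold for classical simulated annealing (Hajek, 1988; Holley et al., 1989). Monmarché (2018) and Wang & Zhu (2026) treat annealing with momentum. Raginsky et al. (2017) analyze stochastic gradient Langevin dynamics at a fixed temperature, with a step-size that shrinks with the spectral gap. The diffusions in these works preserve the Gibbs measure at each fixed temperature.

**Preconditioned Langevin algorithms:** The closest result we know is due to Bras & Pagès (2021). They prove convergence of annealing for a smooth position-dependent preconditioner, with the correction term, decreasing step-sizes and a sufficiently large cooling constant. Falk et al. (2026) study sampling with time- and position-dependent matrices, also with the correction. Rensmeyer & Niggemann (2024) show that omitting it biases the stationary law, so exact Gibbs sampling cannot be expected here. The standard theory of adaptive MCMC assumes that the adaptation dies out (Roberts & Rosenthal, 2007), which does not happen in our setting.

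**Small noise and memory:** Without reversibility, the low-temperature limit is governed by a quasi-potential that generally differs from $U$ (Freidlin & Wentzell, 2012). Lipshutz (2017) expresses exit times of delay equations through such a quasi-potential. Our task is to identify the exponents with those of $U$. The induction over wells follows the cycle method of Freidlin and Wentzell and of Hajek. The notion of fading memory comes from Boyd & Chua (1985).

## 3 Asynchronous Langevin Algorithms with Memory

At iteration $n$, the master applies an update computed from the iterate with index $k=k_n$, where $n-m\le k_n\le n$ for a fixed integer $m\ge1$. We study the momentum scheme

$$\begin{aligned}\theta_{n+1}&=\theta_n+hH_kp_k,\\ p_{n+1}&=p_n-hH_k\nabla\tilde U_n(\theta_k)-h\gamma p_k+\sqrt{2h\gamma/\beta}\,Z_{n+1},\end{aligned}\tag{1}$$

and the first-order scheme

$$\theta_{n+1}=\theta_n-hH_k\nabla\tilde U_n(\theta_k)+\sqrt{2h/\beta}\,H_k^{1/2}Z_{n+1}.\tag{2}$$

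Here $\gamma>0$, the $Z_n$ are independent standard Gaussian vectors, and $\nabla\tilde U_n$ is a stochastic gradient. Up to rescaling the momentum, (1) is the recursion of as-L-BFGS. Scheme (2) is that of Li et al., with delays allowed. We write $X_n=(\theta_n,p_n)$ for (1) and $X_n=\theta_n$ for (2). The initial state is fixed, and $X_n=X_0$ for $n<0$.

The worker that reads iterate $k$ uses the matrix

$$H_k=\mathcal H_k(\theta_k,\theta_{k-1},\theta_{k-2},\dots).$$

Initial reads by different workers receive different non-positive indices. We call the measurable maps $\mathcal H_k$ the *rule*. They may depend on the minibatches and on the order in which the workers act. The collection $(k_n,\nabla\tilde U_n,\mathcal H_n)_n$ is the *environment*. It is independent of $(Z_n)$, and need not be stationary.

## 4 Theoretical Analysis

We state the assumptions, two lemmas and the main results. The proofs are in the supplementary document.

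**H1.** $U$ is $C^3$, its gradient is Lipschitz, and its critical points are non-degenerate. Moreover, $\theta^\top\nabla U(\theta)\ge c_U|\theta|^2-C_U$ for some $c_U,C_U>0$.

**H2.** The values of the rule are symmetric and satisfy $\lambda I\preceq\mathcal H_k\preceq\Lambda I$, with $\lambda>0$.

For a history $\vartheta=(\vartheta_0,\vartheta_1,\dots)$, listed from the most recent position, let

$$\operatorname{gap}(\vartheta)=\min_{0\le i<j\le m}|\vartheta_i-\vartheta_j|,\qquad \mathcal K_B=\{\vartheta:|\vartheta_j|\le B(1+j)\text{ for all }j\}.$$

**H3 (fading memory).** For all $B,\kappa,\omega>0$ there exist $J,\zeta>0$ with the following property, for every $k$ and every environment. If $\vartheta,\vartheta'\in\mathcal K_B$ have gaps at least $\kappa$ and $\max_{j\le J}|\vartheta_j-\vartheta'_j|\le\zeta$, then $\|\mathcal H_k(\vartheta)-\mathcal H_k(\vartheta')\|\le\omega$.

We call the map $(B,\kappa,\omega)\mapsto(J,\zeta)$ the *modulus*. It is arbitrary, and may depend on $h$ but not on $\beta$. No continuity is required where two recent positions coincide, which is where secant formulas are singular.

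**H4.** The errors $e_n=\nabla\tilde U_n(\theta_{k_n})-\nabla U(\theta_{k_n})$ satisfy $\mathbb E\exp(|e_n|^2/\sigma^2)\le2$.

If single-sample errors are bounded, $\sigma^2$ is inversely proportional to the batch size.

**Examples.** Suppose that the stochastic gradients are uniformly Lipschitz and uniformly bounded at the origin. Then the following rules satisfy H2 and H3.

*Moving averages.* Let $H_k=\Phi(\sum_jw_{k,j}\tilde g_{k-j}\tilde g_{k-j}^\top)$. Here $\tilde g_i$ is a stochastic gradient at $\theta_i$, the weights decay geometrically in $j$ uniformly in $k$, and $\Phi$ is continuous with values as in H2. The series converges uniformly on $\mathcal K_B$, which gives H3. This covers the RMSprop, Adam and moving-average Shampoo scalings, with a regularized inverse and an eigenvalue floor.

*Damped as-L-BFGS.* Each worker stores its last $M$ pairs $(s,y)$ of iterate and gradient differences. A pair that fails the test $s^\top y\ge\epsilon_0|s|^2$ is not discarded. In the spirit of Li & Fukushima (2001), $y$ is replaced by $y+(\epsilon_0-s^\top y/|s|^2)s$. A pair with $s=0$ is replaced by a fixed pair that passes the test. The L-BFGS matrix is a continuous positive definite function of the normalized pairs $(s,y)/|s|$, and these range over a compact set. Hence H2 and H3 hold with $m=(M+2)(l_{\max}+1)$, where $l_{\max}$ is the maximal delay.

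**The truncated chain.** Define the energy $\mathcal E=U-U^\star+|p|^2/2$ for (1) and $\mathcal E=U-U^\star$ for (2), and write $\mathcal E_n=\mathcal E(X_n)$. By H1, it has finitely many critical points. Let $0=\ell_1<\dots<\ell_q$ be its critical values. Fix a ceiling $\ell_{q+1}=\bar E>\ell_q$, put $G=\{\mathcal E<\bar E\}$, and fix $B$ such that $|\theta|\le B$ on $\{\mathcal E\le\bar E+1\}$.

The *truncated chain* replaces $Z_n$ by zero when $|Z_n|^2>\beta h^{-1/2}$, and $e_n$ by zero when $|e_n|>\delta$, where $\delta\le1$. It stops on leaving $G$. Its steps have length $\mathcal O(h^{1/4})$. A past is *admissible* if its last $3m$ states lie in $G$, have position histories in $\mathcal K_B$, and either arose from noise within these bounds or are initial states. The truncated chain preserves admissibility until it stops.

We use the following conventions for this chain, with the environment held fixed.

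- A statement holds *eventually* if there is $h_0>0$, independent of the modulus, such that for each $h\le h_0$ it holds for all small $\delta$ and large $\beta$. It must hold uniformly in the environment, the starting time and the admissible past. It can therefore be applied at stopping times.
- A duration is *bounded* if it is independent of $\beta$ and uniform in the same sense. It may depend on $h$ and on the modulus.
- $P\lesssim Q$ means that, for every $\varepsilon>0$, eventually $P\le e^{\varepsilon\beta}Q$.
- $X\approx x$ means $|X-x|\le\sqrt h$.

A *well* $W$ is a component of $\{\mathcal E<\ell_{i+1}\}$ for some $i\le q$. Its *top* is $\ell_{i+1}$, its *sill* is $\ell_i$, its *floor* is $\min_W\mathcal E$, and its *depth* is top minus floor. We write $W^b=W\cap\{\mathcal E<b\}$.

The first lemma is our substitute for reversibility.

**Lemma 1.** *Assume H1–H3. Let $b$ lie strictly between the sill and the top of a well $W$, and let $x\in W^b$ and $\varepsilon>0$. Eventually, there is a bounded $T$ with the following property. For each $N\ge T$ there is a critical point $z\in W$, determined by $N$ and the environment, such that from every admissible past with $X_{N-T}\approx z$,*

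$$\mathbb P\big(X_N\approx x,\ X_n\in W^b\text{ for }N-T\le n\le N\big)\ge e^{-\beta(\mathcal E(x)-\mathcal E(z)+\varepsilon)}.$$

The second lemma describes the chain inside an arbitrary well.

**Lemma 2.** *Assume H1–H3. Let $W$ have floor $f$, sill $\ell$ and top $u$, and let $\ell<a<b<u$. Start the truncated chain in $W^a$, count time from the start, and let $\tau$ be the exit time from $W^b$.*

*(a) For every $\varepsilon>0$ and every $\rho>0$ below a threshold depending only on $\varepsilon$ and $U$, eventually, for all $t\ge1$,*

$$\mathbb E\,\#\{n<t\wedge\tau:\mathcal E_n\ge\ell-\rho\}\le e^{\varepsilon\beta}\big(1+te^{-\beta(\ell-f)}\big).$$

*This also holds for starts in $W^b$.*

*(b) $\mathbb P(\tau\le t)\lesssim e^{-\beta(b-a)}+te^{-\beta(b-f)}$, uniformly in $t$.*

*(c) If $x\in W^b$ and $\ell-f<\alpha<\alpha'<b-f$, then $\mathbb P(X_t\approx x,\tau>t)\gtrsim e^{-\beta(\mathcal E(x)-f)}$, uniformly in $e^{\beta\alpha}\le t\le e^{\beta\alpha'}$.*

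*(d) Let $s\in\partial W$ and $r>0$. With probability $\gtrsim e^{-\beta(u-b)}$, the chain comes within $r$ of $s$ in at most $e^{\beta(u-f)}$ steps, without leaving $W$ and with only a bounded number of steps outside $W^b$.*

We now state the main results, which concern the original, untruncated algorithms.

**Theorem 1.** *Assume H1–H4 for (1) or (2). Fix $\varepsilon\in(0,1)$ and a non-empty open set $O\subset\mathbb R^d$. Put $I_O=\inf_OU-U^\star$ and $A=\ell_q+I_O+2$. There exist $h_0,C>0$, depending only on $U,X_0,\gamma,\lambda,\Lambda,m,\varepsilon,O$, with the following property. For every $h\le h_0$ and every modulus there are $\beta_0,\eta>0$ such that, whenever $\beta\ge\beta_0$ and $\beta\sigma^2\le\eta$:*

*(i) For all $N\ge e^{A\beta}$,*

$$e^{-\beta(I_O+\varepsilon)}\le\frac1N\sum_{n=1}^N\mathbb P(\theta_n\in O)\le e^{-\beta(I_O-\varepsilon)}.$$

*(ii) $\mathbb EU(\theta_n)-U^\star\le C/\beta$ for all $n\ge e^{\beta(D+\varepsilon)}$. Moreover, for all $N\ge1$,*

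$$\frac1N\sum_{n=1}^N\mathbb EU(\theta_n)-U^\star\le C\Big(\frac{e^{\beta(D+\varepsilon)}}N+\frac1\beta\Big).$$

*(iii) Suppose that $D>0$, and that $X_0$ minimizes $\mathcal E$ over a well with positive floor and depth $D$. Then, with probability at least $1-\varepsilon$, we have $U(\theta_n)\ge U(\theta_0)>U^\star$ for all $n\le e^{\beta(D-\varepsilon)}$.*

**Theorem 2.** *Assume H1–H3 and let $D'>D$. Run (1) or (2) with $\beta_n=\log(n+e)/D'$, and suppose that H4 holds with parameters $\sigma_n$ such that $\beta_n\sigma_n^2\to0$. There is $h_0>0$, independent of the modulus, such that for every constant step-size $h\le h_0$,*

$$\mathbb EU(\theta_n)-U^\star=\mathcal O(1/\log n).$$

Theorem 1(ii) bounds the ergodic error considered by Şimşekli et al. (2018). It needs no Poisson equation, the constant $C$ is independent of $\beta$, and the term $\max(1,l_{\max})h$ of their bound is absent. Parts (ii) and (iii) together show that a preconditioner of this class cannot change the exponent of the worst-case running time.

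The results have limitations. The thresholds $\beta_0$ and $\eta$ are not explicit, and the batch size must grow in proportion to $\beta$. The original cautious update of as-L-BFGS, which discards pairs, is discontinuous and can keep a pair indefinitely. It need not satisfy H3, and we make no claim about it.

## 5 Conclusion

We showed that Langevin algorithms with fading-memory preconditioners have the Gibbs occupation exponents, the classical escape exponent, and convergent annealing above the classical threshold. None of this requires a correction term, an invariant measure or a restriction on the speed of adaptation. The effect of such a preconditioner is confined to lower-order factors, which remain to be determined.

---

# Supplementary Document

## S1 Preliminaries

We give the proofs for (1). Section S6 lists the changes for (2). The technical lemmas of Section S7 do not depend on Sections S2–S6 and can be read first.

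The constants $c,C>0$ may change between occurrences. They never depend on $h$, $\beta$, the environment or the modulus. The step-size is always assumed small.

A *path with controls* $v_n$ is a solution of

$$\theta_{n+1}=\theta_n+hH_kp_k,\qquad p_{n+1}=p_n+h\big(-H_k\nabla U(\theta_k)-\gamma p_k+v_n\big),\qquad k=k_n,\tag{S1}$$

for arbitrary matrices satisfying H2. Its *action* is $\frac h{4\gamma}\sum_n|v_n|^2$. For the algorithm, $v_n=\sqrt{2\gamma/(h\beta)}Z_{n+1}-H_ke_n$. We write $g_n=|\nabla\mathcal E(X_n)|$ and $F=p^\top\nabla U(\theta)$.

We use three standard consequences of the gradient flow and the Morse lemma. Let $W$ have sill $\ell$ and top $u$.

1. For $\ell<b<u$, the set $W^b$ is a component of $\{\mathcal E<b\}$, at positive distance from the other components. A path with small steps can leave it only by reaching energy $b$.
2. Either $W$ is *simple*, meaning that its only critical point is a minimum at level $\ell$, or $W\cap\{\mathcal E\le\ell\}$ is the connected union of the closures of finitely many *sub-wells* with top $\ell$. These closures meet only at critical points. Hence the graph joining sub-wells that share a critical boundary point is connected.
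3. If a critical point $z$ lies on $\partial W$, then for small $r$ the well contains a closed ball of radius $cr$ centered at a point $(y,0)$ within $r$ of $z$.

The largest depth of a well with positive floor is $D$.

## S2 Proof of Lemma 1

Put $\kappa=h^4$. Let $J\ge3m$ and $\zeta_0$ be given by H3 for $(B,\kappa,h^2)$. With a large constant $C_0$, choose $\zeta$ so small that

$$3\zeta\le\zeta_0,\qquad6\zeta\le\kappa,\qquad T_1\zeta^2\le1,\quad\text{where }T_1=\lceil C_0Jh^{-1}\log(1/\zeta)\rceil.$$

Let $T=T_0+T_1$, where $T_0$ is given by Lemma S5(a) for this $\zeta$. Put $N'=N-T_1$.

**Step 1: an uphill path ending at $x$.** Let $\chi\in[0,1]$ be a continuous function of the gap, equal to $0$ below $\kappa$ and to $1$ above $2\kappa$. Put $\bar{\mathcal H}_k=\chi\mathcal H_k+(1-\chi)\lambda I$. Let $\phi\in[0,1]$ be continuous, compactly supported and equal to $1$ on $\{\mathcal E\le\bar E+1\}$.

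For $w\in\mathbb R^{2d}$, set $\bar X_n=w$ for $n\le N'$, and then iterate

$$\bar X_{n+1}=\bar X_n+h\phi(\bar X_k)\big(\bar H_k\bar p_k,\ -\bar H_k\nabla U(\bar\theta_k)+\gamma\bar p_k\big),$$

where $k=k_n$ and $\bar H_k=\bar{\mathcal H}_k(\bar\theta_k,\bar\theta_{k-1},\dots)$. Where $\phi=1$, this is (S1) with control $\bar v_n=2\gamma\bar p_k$.

By H3, the map $\Psi(w)=\bar X_N$ is continuous. Also, $\Psi(w)-w$ is bounded. By Brouwer's theorem, $w\mapsto x+w-\Psi(w)$ has a fixed point. We fix the corresponding path, which satisfies $\bar X_N=x$. In the rest of this proof, $g_n=|\nabla\mathcal E(\bar X_n)|$, and sums run over indices in $[N',N]$.

**Step 2: its action and its origin.** We have $|g_{n+1}-g_n|\le Chg_{k_n}$. Starting from the constant past, induction gives $g_{k_n}\le2g_n$ and $|g_{n+1}-g_n|\le2Chg_n$. In particular, the remainder in Lemma S1 satisfies $R_n\le Cg_n^2$.

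Let $V^+=\mathcal E-\mu'F$, with a small constant $\mu'>0$. At steps where $\phi=1$, (S5) and (S6) give

$$\mathcal E(\bar X_{n+1})-\mathcal E(\bar X_n)=\frac h{4\gamma}|\bar v_n|^2+\mathcal O(h^2g_n^2),\qquad V^+(\bar X_{n+1})-V^+(\bar X_n)\ge chg_n^2.\tag{S2}$$

Consider the longest terminal segment of the path that lies in $G$. Since steps have length $\mathcal O(h)$, the cutoff is inactive on it. The second inequality gives $h\sum g_n^2\le C$ there, and the first then gives $\mathcal E(\bar X_n)\le\mathcal E(x)+Ch$. Hence the segment is the whole path. The path lies in $W^b$, at distance at least $c$ from its boundary.

We also have, for every $\rho>0$,

$$h\sum_ng_n^2\,\mathbf 1\{g_n\le\rho\}\le C\rho^2.\tag{S3}$$

It suffices to check this for small $\rho$. If $g_n\le\rho$, non-degeneracy puts $V^+(\bar X_n)$ and $V^+(\bar X_{n+1})$ within $C\rho^2$ of one critical value. Since $V^+$ increases along the path, these increments sum to at most $C\rho^2$. Now (S2) gives (S3).

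Apply (S3) on dyadic scales. At most $Ch^{-1}\log(1/\zeta)$ points of the path are farther than $\zeta$ from the critical set. By the choice of $T_1$, there are a critical point $z\in W$ and an interval $[n_1-J,n_1]\subset[N',N]$ on which $|\bar X_n-z|\le\zeta$. By (S2), the action from $n_1$ to $N$ is at most $\mathcal E(x)-\mathcal E(z)+Ch$.

**Step 3: indices where the rule was smoothed.** Call $k>n_1$ *stalled* if the history of $\bar\theta$ at $k$ has gap less than $2\kappa$. Then, for some $k-m\le i<j\le k$,

$$2\kappa>|\bar\theta_j-\bar\theta_i|\ge h\Big|\Big(\sum_{n=i}^{j-1}\bar H_{k_n}\Big)\bar p_k\Big|-Ch^2g_k\ge\lambda h|\bar p_k|-Ch^2g_k.$$

Thus either $g_k\le h^2$, or $g_k>h^2$ and $|\bar p_k|\le C_1hg_k$ for a constant $C_1$. In the second case we call $k$ a *turning index*.

At a turning index, $|\nabla U(\bar\theta_k)|\ge g_k/2$. Summing the momentum updates gives, for $j\le c/h$,

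$$|\bar p_{k+j}|\ge\big(\lambda jh/2-Ch-Cj^2h^2\big)g_k,\qquad g_{k+j}\le2g_k.$$

Hence $k+j$ is not a turning index when $C\le j\le c/h$. Every block of $\lfloor c/h\rfloor$ indices therefore contains at most $C$ turning indices, and $g$ varies by at most a factor $2$ on it. Allowing for one incomplete block, we obtain

$$\sum_{k\text{ turning}}g_k^2\le Ch\sum_kg_k^2+C\le C.\tag{S4}$$

**Step 4: the chain follows the path.** Suppose that $X_{N-T}\approx z$. By Lemma S5(a), with probability at least $e^{-\varepsilon\beta/2}$, the chain stays in $W^b$ and is within $\zeta$ of $z$ throughout $[N',n_1]$.

For $n\ge n_1$, both $\theta_{n+1}$ and $H_{n+1}$ are known before $Z_{n+1}$ is drawn. Let $\hat v_n$ be the control that would produce the momentum

$$\hat p_{n+1}=H_{n+1}^{-1}\bar H_{n+1}\bar p_{n+1}.$$

We require $|v_n-\hat v_n|\le\xi$ for $n_1\le n<N$, where $\xi=\zeta/T_1$.

While these requirements are met, the position increments agree with those of $\bar\theta$ up to $\Lambda h^2\xi$. The only exceptions are the at most $m+1$ steps with $k_n\le n_1$, where the difference is $\mathcal O(h\zeta)$. Therefore $|\theta_n-\bar\theta_n|\le3\zeta$ from time $n_1-J$ onward.

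If $k>n_1$ is not stalled, both histories have gap at least $\kappa$, and $\chi=1$ on the reference history. So H3 gives $\|H_k-\bar H_k\|\le h^2$. In all cases, $|\hat p_k-\bar p_k|\le\lambda^{-1}\|H_k-\bar H_k\||\bar p_k|$. Consequently,

$$h^{-1}|\hat p_k-\bar p_k|+\|H_k-\bar H_k\|g_k\le d_k:=\begin{cases}Chg_k&k\text{ not stalled},\\ Cg_k/h&k\text{ stalled},\ g_k\le h^2,\\ Cg_k&k\text{ turning}.\end{cases}$$

Put $d_k=C\zeta/h$ for $n_1-m\le k\le n_1$. Then $h\sum d_k^2\le Ch$, by Step 2, (S3) with $\rho=h^2$, and (S4). Subtracting the two momentum equations yields

$$|\hat v_n|\le w_n:=|\bar v_n|+C(d_{n+1}+d_n+d_{k_n}+\zeta).$$

These bounds do not depend on the Gaussian variables. Since $hT_1\zeta^2\le h$, the triangle inequality in $\ell^2$ gives

$$\frac h{4\gamma}\sum_{n_1\le n<N}w_n^2\le\mathcal E(x)-\mathcal E(z)+C\sqrt h.$$

By Lemma S4, all the requirements are met with probability at least $e^{-\beta(\mathcal E(x)-\mathcal E(z)+\varepsilon/2)}$, eventually. On this event, $|X_n-\bar X_n|\le Ch$ for $n_1\le n\le N$. Hence the chain stays in $W^b$ and $X_N\approx x$. ∎

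## S3 Proof of Lemma 2

We use induction on the top of the well. Put $\Delta=\ell-f$. If $W$ is not simple, the lemma holds for its sub-wells. Call a sub-well *deepest* if its depth is $\Delta$. Let $\Delta'<\Delta$ be the largest depth of the other sub-wells, or $0$ if there are none. Call a time *high* if the energy is at least $\ell-\rho$.

**Step 1: reaching a deepest sub-well.** Suppose that $W$ is not simple. For $\varepsilon,r>0$ and small $\rho$, the following holds eventually.

> **(W)** From $W^a$, with probability at least $e^{-\varepsilon\beta}$, the chain comes within $r$ of a critical point inside a deepest sub-well in at most $e^{\beta(\Delta'+\varepsilon)}$ steps. It does so without leaving $W^b$, and with a bounded number of high times.

First descend to a critical point, by Lemma S3(c). If its level is $\ell$, enter an adjacent sub-well by Lemma S5(b), and descend again. Then follow a shortest path to a deepest sub-well in the graph of sub-wells. For each edge, approach the shared critical point by (d), with $\ell-\rho$ in place of $b$. Then enter the next sub-well and descend.

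Each use of (d) has probability $\gtrsim e^{-\rho\beta}$ and takes at most $e^{\beta\Delta'}$ steps. The other moves have bounded duration and arbitrarily small exponential cost. The number of moves is bounded in terms of $U$. This proves (W).

**Step 2: proof of (a).** For a simple well, $\Delta=0$ and the bound is trivial. Otherwise, let $t_0=\lfloor e^{\beta(\Delta-2\rho)}\rfloor$.

Apply (W) with $(a,b)$ replaced by $(b,b')$, where $b<b'<u$. Then apply (b) in the deepest sub-well, with exit level $\ell-\rho$. This gives a bounded $T$ such that, from any start in $W^b$, with probability at least $e^{-\varepsilon\beta}/2$, at most $T$ of the next $t_0$ times are high.

Use this at every $(T+1)$-st high time before $\tau$ in a block of length $t_0$. The expected number of high times before $\tau$ in the block is at most $2(T+1)e^{\varepsilon\beta}$. There are at most $1+t/t_0$ blocks. Taking $\rho\le\varepsilon$ and renaming $\varepsilon$ gives (a).

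**Step 3: proof of (b).** Take $\rho<a-\ell$. Before leaving $W^b$, the chain makes a final ascent during which its energy exceeds $\ell+\rho$. This ascent begins either at the start or at a high time with energy at most $\ell+\rho$.

During the ascent the chain avoids a fixed neighborhood of the critical set. Lemma S3(b) handles long ascents and Lemma S3(a) handles short ones. The conditional probability of the ascent is therefore $\lesssim e^{-\beta(b-a)}$ in the first case, and $\lesssim e^{-\beta(b-\ell-\rho)}$ in the second. Sum over high times using (a). Since $\varepsilon$ and $\rho$ can be arbitrarily small, (b) follows.

**Step 4: proof of (c).** It is enough to treat critical $x$. Indeed, we can then apply the bound at time $t-T$ to the critical point supplied by Lemma 1, slightly enlarging the range of $t$.

Choose $a'\in(a,b)$ with $\alpha'<a'-f$. By (b), the chain remains in $W^{a'}$ up to time $e^{\beta\alpha'}$ with probability at least $1/2$. It therefore suffices to prove the bound for one duration $t^*\le e^{\beta\alpha}$, uniformly over starts in $W^{a'}$, and to apply it at time $t-t^*$. For a simple well, Lemmas S3(c) and S5(a) do this with a bounded $t^*$.

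Otherwise, start in $W_1^{a_1}$, where $W_1$ is a deepest sub-well and $a_1$ lies between its sill and $\ell$. Call a point $y$ *accessible* if, for every $\varepsilon>0$, there is $\alpha_0<\Delta$ with the following property. Whenever $\alpha_0<\alpha_1<\alpha_2<\Delta$, eventually

$$\mathbb P(X_t\approx y,\tau>t)\ge e^{-\beta(\mathcal E(y)-f+\varepsilon)}\qquad\text{for }e^{\beta\alpha_1}\le t\le e^{\beta\alpha_2}.$$

All points of $W_1$ are accessible, by (c) for $W_1$. If all points of a sub-well are accessible, so are its critical boundary points, by Lemma S5(a).

Next, let $s$ be an accessible critical boundary point of a sub-well $W_2$ with floor $f_2$. We show that every $y\in W_2$ is accessible. By Lemma S5(b), with probability at least $e^{-\varepsilon\beta}$, the chain moves from $s$ into some $W_2^{a_2}$ in a bounded number $T$ of steps. Choose $b_2<\ell$ larger than $a_2$ and $\mathcal E(y)$, and choose exponents

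$$\ell-f_2-\varepsilon<\nu<\nu'<b_2-f_2$$

to which (c) for $W_2$ applies. For integers $i\in[e^{\beta\nu},e^{\beta\nu'}]$, let $A_i$ be the event that

- $\tau>t$ and $X_{t-i-T}\approx s$;
- the chain lies in $W_2^{b_2}$ throughout $[t-i,t]$;
- $X_t\approx y$.

Increase $\alpha_0$, if necessary, to $\nu'<\Delta$. Conditioning successively gives

$$\mathbb P(A_i)\ge e^{-\beta(\ell-f+\mathcal E(y)-f_2+3\varepsilon)}.$$

On $A_i$, the last time up to $t$ spent outside $W_2^{b_2}$ lies in $[t-i-T,t-i)$. Hence a trajectory belongs to at most $T$ of these events. There are at least $e^{\beta(\ell-f_2-\varepsilon)}$ of them. Their union therefore has probability at least $T^{-1}e^{-\beta(\mathcal E(y)-f+4\varepsilon)}$, and $y$ is accessible.

The graph of sub-wells is connected, so every critical point of $W$ is accessible from every deepest sub-well. Now start in $W^{a'}$ and use (W), with $\Delta'+\varepsilon<\Delta$. Take $t^*=\lceil e^{\beta\alpha^*}\rceil$, where $\alpha^*<\Delta$ exceeds $\Delta'+\varepsilon$ and the finitely many relevant values of $\alpha_0$. The time remaining after (W) lies in $[t^*/2,t^*]$, so accessibility gives the required bound.

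**Step 5: proof of (d).** Pick $x\in W$ within $r/2$ of $s$, with $\mathcal E(x)>b$. Combine (c) for critical points with Lemma 1, applied at a level between $\mathcal E(x)$ and $u$. For each $t\in[e^{\beta\alpha},e^{\beta\alpha'}]$, the event

$$\{\tau>t-T,\ X_t\approx x,\ \text{no exit from }W\text{ up to }t\}$$

has probability at least $e^{-\beta(u-f+\varepsilon)}$. It forces $\tau\in(t-T,t]$, so a trajectory belongs to at most $T$ of these events. Sum over $t$ and take $\alpha'$ close to $b-f$. ∎

## S4 Proof of Theorem 1

**Reduction to the truncated chain.** By Lemma S2(a) and the bound $\mathcal E\ge c|\theta|^2-C$, we can choose $\bar E>A+3$ and then $B$, both independent of $h$, such that for large $\beta$ and all $n$,

$$\mathbb P(\mathcal E_n\ge\bar E-2)+\mathbb P\big((\theta_n,\theta_{n-1},\dots)\notin\mathcal K_B\big)\le e^{-3A\beta}.$$

Take $\eta=\delta^2\sqrt h$. At each step, the noise exceeds the truncation bounds with probability at most $Ce^{-\beta/(4\sqrt h)}\le e^{-3A\beta}$.

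Consider any deterministic window of at most $e^{A\beta}$ steps. Outside an event of probability $e^{-A\beta}$, the algorithm starts the window with an admissible past, coincides with the truncated chain, and has energy below $\bar E-2$. The estimates for that chain are uniform in the environment, so we may average over it. We use only finitely many of them, which determines $h_0$, $\delta$ and $\beta_0$.

**Proof of (i), lower bound.** Choose $x=(\theta,0)$ with $\theta\in O$ and $\mathcal E(x)<I_O+\varepsilon/4$. Apply Lemma 2(c) to the well $G$, with $a=\bar E-2$, $b=\bar E-1$ and $t=\lceil e^{\beta(\ell_q+1)}\rceil$. For all $n\ge t$ we obtain

$$\mathbb P(\theta_n\in O)\ge\tfrac12e^{-\beta(I_O+\varepsilon/2)}-e^{-A\beta}.$$

Averaging over $n$ gives the lower bound.

**Proof of (i), upper bound.** Fix a small $\varepsilon'>0$ and then a small $\rho>0$. Let $z$ be a critical point at level $\ell_i$. Let $W_i\subset\dots\subset W_q=G$ be the wells containing it, where $W_j$ has sill $\ell_j$ and floor $f_j$. Put $Q_j=W_j^{\ell_{j+1}-\rho}$. Call a time *$j$-high* if the chain is in $Q_j$ with energy at least $\ell_j-\rho$.

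Let $j<q$. By Lemma 2(d), with $b$ arbitrarily close to the top, a sojourn in $Q_j$ ends during each block of $e^{\beta(\ell_{j+1}-f_j)}$ steps with conditional probability $\gtrsim1$. By Lemma 2(a), a sojourn therefore contains on average at most $e^{\beta(\ell_{j+1}-\ell_j+2\varepsilon')}$ $j$-high times. Every sojourn, except one in progress at the start, is immediately preceded by a $(j+1)$-high time.

In a window of $\lceil e^{\beta\ell_q}\rceil$ steps, Lemma 2(a) bounds the expected number of $q$-high times before exit from $Q_q$ by $3e^{\varepsilon'\beta}$. Descending from $j=q$ to $j=i$, the expected number of $i$-high times is at most $e^{\beta(\ell_q-\ell_i+C\varepsilon')}$. Summing over windows gives, for small $r$,

$$\frac1N\sum_{n\le N}\mathbb P(|X_n-z|\le r)\le e^{-\beta(\mathcal E(z)-C\varepsilon')}.$$

Now $\theta_n\in O$ implies $\mathcal E_n\ge I_O$. By Lemma S3(b), except with probability $\lesssim e^{-A\beta}$, the chain was within $r$ of some critical point $z$ during the preceding $T$ steps, with $T$ bounded. From there, by Lemma S3(a), it reaches energy $I_O$ within $T$ steps with probability at most $e^{-\beta(I_O-\mathcal E(z)-\varepsilon')}$. Multiply the two bounds, and sum over $z$ and over the lag. The first $T$ iterations contribute at most $T/N$. Taking $\varepsilon'$ small proves (i).

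**Proof of (ii).** For a regular value $u\in(0,\bar E)$, let $G_u$ be the union of the components of $\{\mathcal E<u\}$ that contain a global minimizer. Every well with positive floor inside $G_u$ has depth at most

$$D_u=\min\{D,(u-\ell_2)^+\}.$$

Apply (W) in successively smaller wells with floor zero, and finish with Lemma S3(c). For any $\varepsilon',r>0$, the chain started in $G_u$ comes within $r$ of a global minimizer in $e^{\beta(D_u+\varepsilon')}$ steps, with probability at least $e^{-\varepsilon'\beta}$.

Let $u,u'\in(0,\bar E)$ be regular, and let $D_u<\alpha<\min(u,u')$. We claim that the chain started in $G_u$ lies in $G_{u'}$ after $t=\lceil e^{\beta\alpha}\rceil$ steps, except with probability $e^{-c\beta}$. Each of the following fails with exponentially small probability.

1. By Lemma 2(b), the chain remains for $t$ steps in $G_{u''}$, where $u''$ is slightly larger than $u$.
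2. This leaves room for exponentially many attempts to approach a global minimizer. For small $\varepsilon'$, one of them succeeds.
3. After that success, Lemma 2(b) keeps the chain in $G_{u'}$ for $t$ steps.

This proves the claim.

Let $a_0$ be as in Lemma S1. Choose exponents $D+\varepsilon/2=\alpha_0>\alpha_1>\dots>\alpha_K>0$, with consecutive differences below $\ell_2/2$ and with $\alpha_K<a_0$. Let $u_0=\bar E-2$. Choose regular values $u_{j+1}\in(\alpha_j,\alpha_j+\ell_2/2)$ below $\bar E$, with $u_{K+1}<a_0$. Then $D_{u_j}<\alpha_j<\min(u_j,u_{j+1})$ for each $j$.

Applying the claim $K+1$ times gives

$$\mathbb P(\mathcal E_n>a_0)\le e^{-c\beta}\qquad\text{for all }n\ge2e^{\beta\alpha_0}.$$

Lemma S2(b) now yields the bound for the last iterate. It also yields $\sup_n\mathbb E\mathcal E_n\le C$, and the ergodic bound follows.

**Proof of (iii).** Apply Lemma 2(b) to the given well, with $b-f>D-\varepsilon$. ∎

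## S5 Proof of Theorem 2

For all large $n$ and all $0\le j\le n$,

$$(1-ch)^{(n-j)/2}\,\beta_n\max(\beta_j^{-1},\sigma_j^2)\le2.$$

To see this, use $\beta_n\le2\beta_j$ when $j\ge\sqrt n$, and the geometric factor otherwise. Hence the proof of Lemma S2 gives both of its conclusions for large $n$, with $\beta=\beta_n$.

Moreover, $(1+j)\beta_{n-j}\ge\beta_n$, and each of the finitely many early iterates has sub-Gaussian tails. So the estimate for $\mathcal K_B$ in Section S4 also holds, with $\beta=\beta_n$.

Choose $\varepsilon\in(0,1)$ with $D+\varepsilon<D'$. The proof of Theorem 1(ii) uses only the last $2e^{\beta_n\alpha_0}=o(n)$ steps before time $n$. On this window, $\beta_j/\beta_n\to1$ uniformly. The law of the noise enters Lemmas 1 and 2 only through Lemmas S3 and S4, which are unaffected by a factor $1+o(1)$ in the variance. Thus $\mathbb P(\mathcal E_n>a_0)\le e^{-c\beta_n}$ for large $n$, and Lemma S2(b) completes the proof. ∎

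## S6 The First-Order Scheme

For (2), set $\gamma=1$ and $F=0$, and replace (S1) by

$$\theta_{n+1}=\theta_n+h\big(-H_k\nabla U(\theta_k)+H_k^{1/2}v_n\big).$$

The algorithm has $v_n=\sqrt{2/(h\beta)}Z_{n+1}-H_k^{1/2}e_n$. Identity (S5) holds with $H_k^{1/2}\nabla U(\theta_n)$ in place of $p_n$. This gives (S7) with $\mu=0$, and (S6) is not needed. The proofs of (S8) and Lemmas S2–S4 are unchanged. In Lemma S5, use the control $H_k^{1/2}(\nabla U(\theta_k)-\theta_k+y)$.

In Lemma 1, the uphill field is $\bar H_k\nabla U(\bar\theta_k)$, with control $\bar v_n=2\bar H_k^{1/2}\nabla U(\bar\theta_k)$. Steps 1 and 2 are unchanged. At a stalled index, $\lambda hg_k\le2\kappa+Ch^2g_k$, so $g_k\le h^2$ and there are no turning indices. In Step 4, we aim at the increment $\bar\theta_{n+1}-\bar\theta_n$, using

$$\hat v_n=H_k^{-1/2}\big(\bar H_k\nabla U(\bar\theta_k)+H_k\nabla U(\theta_k)\big).$$

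Then $|\hat v_n-\bar v_n|\le C(\|H_k-\bar H_k\|g_k+\zeta)$, and the same action bound follows. Sections S3–S5 use the dynamics only through these lemmas.

## S7 Technical Lemmas

The cross term $F$ in the next lemma is a classical device for damped second-order systems; see Haraux & Jendoubi (1998). Put

$$R_n=\sum_{j=n-2m}^ng_j^2+\sum_{j=n-m}^n|v_j|^2,$$

with $v_j=0$ on a constant past.

**Lemma S1.** *Assume H1–H2. There are $\mu,a_0>0$ such that $V=\mathcal E+\mu F$ satisfies $\mathcal E/2\le V\le2\mathcal E$ and the following holds. Suppose that (S1) holds from step $n_0$ on, and that $|X_{j+1}-X_j|\le Ch(g_{k_j}+|v_j|)$ for the $m$ preceding steps. Then, for $n\ge n_0$,*

$$\mathcal E_{n+1}-\mathcal E_n=h\big(-\gamma|p_n|^2+v_n^\top p_n\big)+\mathcal O(h^2R_n),\tag{S5}$$

$$F_{n+1}-F_n\le h\big(-\tfrac\lambda2|\nabla U(\theta_n)|^2+C|p_n|^2+v_n^\top\nabla U(\theta_n)\big)+Ch^2R_n,\tag{S6}$$

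$$V_{n+1}-V_n\le-chg_n^2+hv_n^\top\big(p_n+\mu\nabla U(\theta_n)\big)+Ch^2R_n,\tag{S7}$$

$$\mathcal E_n\le C(1-ch)^{n-n_0}\max_{n_0-2m\le j\le n_0}\mathcal E_j+Ch\sum_{j=n_0-m}^{n-1}(1-ch)^{n-j}\big(|v_j|^2+\mathbf 1\{\mathcal E_j>a_0\}\big).\tag{S8}$$

*If $U(\theta)=|\theta-y|^2/2$, the indicator can be omitted.*

*Proof.* Both $|X_{n+1}-X_n|$ and $|X_{k_n}-X_n|$ are at most $Ch\sqrt{R_n}$. Taylor's formula gives (S5), since the two terms containing $H_k$ cancel by symmetry. For (S6), write

$$F_{n+1}-F_n=\nabla U(\theta_n)^\top(p_{n+1}-p_n)+\big(\nabla U(\theta_{n+1})-\nabla U(\theta_n)\big)^\top p_{n+1}.$$

The second term is at most $Ch|p_n|^2+Ch^2R_n$. In the first, use H2 and Young's inequality. Since $|F|\le g^2\le C\mathcal E$, a small $\mu$ gives (S7) and the comparison of $V$ with $\mathcal E$.

Dissipativity and non-degeneracy give $g^2\ge c\mathcal E-C\mathbf 1\{\mathcal E>a_0\}$ for small $a_0$. For the quadratic potential, $g^2=2\mathcal E$. Hence

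$$V_{n+1}\le(1-2ch)V_n+Ch^2\sum_{j=n-2m}^nV_j+\psi_n,\qquad \psi_n=Ch\Big(\mathbf 1\{\mathcal E_n>a_0\}+\sum_{j=n-m}^n|v_j|^2\Big).$$

Let $y_n=\max_{n_0-2m\le j\le n_0}V_j$ for $n\le n_0$, and $y_{n+1}=(1-ch)y_n+\psi_n$ afterwards. Then $y_j\le2y_n$ for $n-2m\le j\le n$. Induction gives $V_n\le y_n$, which proves (S8). ∎

**Lemma S2.** *Assume H1, H2, H4 and $\beta\sigma^2\le1$. For the untruncated algorithm, with a constant $C_h$ that may depend on $h$:*

*(a) $\mathbb P(\mathcal E_n\ge u)\le C_he^{-\beta(cu-C)}$ for all $n$ and $u$.*

*(b) $\mathbb E\mathcal E_n\le C(1-ch)^n+C/\beta+Ch\sum_{0\le j<n}(1-ch)^{n-j}\,\mathbb P(\mathcal E_j>a_0)$.*

*Proof.* By (S8),

$$\beta\mathcal E_n\le C\beta+C\sum_{0\le j<n}(1-ch)^{n-j}|Z_{j+1}|^2+C\sum_{0\le j<n}h(1-ch)^{n-j}|e_j|^2/\sigma^2.$$

A small constant multiple of the first sum has exponential moment at most $C_h$, by independence. The weights in the second sum have total at most $C$. So Jensen's inequality and H4 bound the exponential moment of a small multiple of it by $2$. The Cauchy–Schwarz and Markov inequalities give (a).

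For (b), take expectations in (S7). The Gaussian part of the linear term has mean zero, and the remaining part is at most $\frac c2h\mathbb Eg_n^2+Ch\sigma^2$. Also, $h^2\mathbb E|v_j|^2\le Ch/\beta$. Now apply the comparison at the end of the previous proof to $\mathbb EV_n$. ∎

The remaining lemmas concern the truncated chain, under H1–H2.

**Lemma S3.** *Let $s,r>0$.*

*(a) For bounded $T$, the probability that the energy exceeds its starting value by $s$ within $T$ steps is $\lesssim e^{-\beta s}$.*

*(b) There is a bounded $T$ such that the probability of spending $T$ steps in $G$, farther than $r$ from all critical points, is $\lesssim e^{-\beta s}$.*

*(c) Let $W,a,b$ be as in Lemma 2. Eventually, with probability at least $1/2$, the chain started in $W^a$ comes within $r$ of a critical point of $W$ in a bounded number of steps, without leaving $W^b$.*

*Proof.* Count time from the start, and let $S$ be the action of the first $T$ steps. Admissibility gives $h^2|v_j|^2\le C\sqrt h$ for the preceding steps. Summing (S7) gives $h\sum g_n^2\le C(1+S)$. Summing (S5) and using $-\gamma|p|^2+v^\top p\le|v|^2/(4\gamma)$ then gives

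$$\max_{n\le T}\mathcal E_n-\mathcal E_0\le(1+Ch)S+C\sqrt h.$$

The constants do not depend on $T$. Moreover,

$$\sqrt S\le\Big(\frac1{2\beta}\sum_{n\le T}|Z_n|^2\Big)^{1/2}+C\delta\sqrt{hT}.$$

The chi-square tail bound gives $\mathbb P(S\ge s)\lesssim e^{-\beta s}$, and (a) follows.

In (b), $g_n$ is bounded below by a positive constant. So $T=\lceil C/h\rceil$, with $C$ large, forces $S\ge s$. Part (c) follows from (a) and (b). ∎

**Lemma S4.** *Let $T$ be bounded, and let $\xi>0$ be independent of $\beta$. For $n<T$, let the target $\hat v_n$ be known at time $n$. Suppose that, as long as all earlier targets have been met within $\xi$, the chain remains in $G$ and $|\hat v_n|\le w_n$. Here the $w_n$ are known at the start and satisfy $\frac h{4\gamma}\sum w_n^2\le s$ for a constant $s$. Then all targets are met within $\xi$ with probability $\gtrsim e^{-\beta s}$.*

*Proof.* We may decrease $\xi$. Meeting a target means that $Z_{n+1}$ lies in a ball of radius $\xi\sqrt{h\beta/(2\gamma)}$, on which

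$$\tfrac12|Z_{n+1}|^2\le\frac{\beta h}{4\gamma}(w_n+\xi+\Lambda\delta)^2.$$

For small $h$, this ball is unaffected by truncation. For large $\beta$, its volume exceeds $(2\pi)^{d/2}$. Its conditional probability is therefore at least $\exp(-\beta h(w_n+\xi+\Lambda\delta)^2/(4\gamma))$. Multiply over $n$, and take $\xi$ and $\delta$ small. ∎

**Lemma S5.** *Let $z$ be a critical point and $\varepsilon>0$. For small $r$, start the chain within $r$ of $z$. Eventually, each of the following happens with probability at least $e^{-\varepsilon\beta}$, with the chain staying within $Cr$ of $z$.*

*(a) The chain is within $\zeta$ of $z$ at all times from $T_0$ to $T$. Here $\zeta>0$ is any number independent of $\beta$, $T_0$ is a bounded duration depending on $\zeta$, and $T\ge T_0$ is any bounded duration.*

*(b) If $z\in\partial W$ for a well $W$, then after a fixed bounded number of steps the chain lies in a compact subset of $W$ that depends only on $r$.*

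*Proof.* Let $(y,0)$ be within $r$ of $z$, and take the targets

$$\hat v_n=H_k\big(\nabla U(\theta_k)-\theta_k+y\big),\qquad k=k_n.$$

If they are met within $\xi$, the chain solves (S1) for the potential $|\theta-y|^2/2$, with controls of size at most $\xi$. The recent past and the first $m$ new states lie within $2r$ of $z$. Applying (S8) from step $m$ on gives

$$|X_n-(y,0)|\le Cr(1-ch)^{n/2}+C\xi.$$

For (a), take $(y,0)=z$. Then $|\hat v_n|$ obeys a bound of the same form. Lemma S4 applies with $s=Cr^2$, once $\xi$ is small in terms of $r$, $\zeta$ and $T$.

For (b), take $(y,0)$ from the third fact in Section S1. Run for $\lceil C/h\rceil$ steps, with $\xi$ a small multiple of $r$. The chain ends in the ball of radius $cr$ around $(y,0)$. Since $|\hat v_n|\le Cr$, Lemma S4 again applies with $s=Cr^2$. ∎
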